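# Geodesic Convexity and the Hardness of the Robust Graphical Lasso

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dümbgen and Tyler (2016) developed a theory of $M$-estimators of scatter with geodesically convex penalties, and noted that it does not cover the $\ell_1$ penalty of the graphical lasso. We prove a computational lower bound for this case. For the multivariate $t$ loss with known center, any fixed degrees of freedom and any fixed positive tuning parameter, it is NP-hard to minimize the $\ell_1$-penalized objective in dimension $q$ up to an additive error $\delta q$, for some $\delta>0$. The same holds for the sum of the $p$th powers of the absolute entries of the precision matrix, for every $p>0$ except the even integers. For even $p$, polynomially many gradient steps suffice.

The lower bounds are cases of a theorem on continuous, non-negative penalties which add over block diagonal precision matrices, and which do not decrease when off-diagonal blocks are filled in or the matrix is scaled up. For every sufficiently small fixed tuning parameter, the problem is hard unless the penalty is geodesically convex or, in an analogous sense, submodular. For scale-invariant penalties of this kind only the first exception remains, and the result extends to Tyler's loss. An example shows that the second exception contains tractable penalties which are not geodesically convex.

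## 1 Introduction

Estimating a scatter matrix in high dimension raises two difficulties. The data may have heavy tails, and there are too many parameters. The $M$-estimators of scatter [11, 16] address the first. A standard remedy for the second is the graphical lasso [10], which adds the $\ell_1$ norm of the precision matrix to the Gaussian loss. Finegold and Drton [9] combined the $\ell_1$ penalty with the multivariate $t$ loss and proposed an EM algorithm for the resulting robust graphical lasso.

Both ingredients are convex, but in different geometries. The penalty is convex in the precision matrix, whereas the loss is geodesically convex, or g-convex [3, 17, 20]. Penalties which are themselves g-convex were studied by Ollila and Tyler [12] and by Dümbgen and Tyler [8], who treated existence, uniqueness and a convergent algorithm. Yi and Tyler [18] have recently given a convergent reweighting algorithm which allows non-smooth g-convex penalties. A convex formulation with sparse Cholesky factors is available when $\rho(t^2)$ is convex in $t$ [20], but this excludes the $t$ loss. Remark 4.6 of [8] points out that the $\ell_1$ penalty is not g-convex.

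The failure of g-convexity removes a method of proof. It does not show that the estimator is difficult to compute. Hardness is known for high breakdown estimators such as the minimum covariance determinant [5], and for regression with concave penalties [6]. Neither line of work covers the sum of a g-convex loss and a convex penalty, and we know of no published lower bound for the robust graphical lasso.

This paper has three parts. Section 3 introduces a broad class of penalties and a companion to g-convexity, called g-submodularity. For entrywise penalties both properties are very restrictive. In particular, g-convexity in all dimensions forces the off-diagonal penalty to be a power series with non-negative coefficients.

Section 4 contains the main result. If a penalty in our class has neither property, then approximate minimization with the $t$ loss is NP-hard for every sufficiently small fixed tuning parameter. For penalties which are homogeneous of positive degree, such as the lasso, the tuning parameter is arbitrary.

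Section 5 gives algorithms for a family in each of the two exceptional classes. For power penalties this makes the boundary exact. Proofs are collected in Section 6.

## 2 Background and Notation

We write $D(d)$ for the diagonal matrix with diagonal $d$, and $e_1,e_2,\ldots$ for the standard basis vectors. Given $x_1,\ldots,x_n\in\mathbb R^q$ with known center $0$, consider
$$
f_\alpha(\Sigma)=\frac1n\sum_{i=1}^n\rho(x_i^\top\Sigma^{-1}x_i)+\log\det\Sigma+\alpha\,\Phi(\Sigma^{-1})
$$
for positive definite $\Sigma$. The penalty $\Phi$ is a function of the precision matrix $\Omega=\Sigma^{-1}$, and $\alpha>0$. We use two losses:

- **The $t_\nu$ loss:** $\rho(s)=(\nu+q)\log(1+s/\nu)$, with $\nu>0$ fixed.
- **Tyler's loss:** $\rho(s)=q\log s$, with all $x_i\ne0$.

For a nonsingular $r\times r$ matrix $F$, the matrices $FD(e^\zeta)F^\top$ with $\zeta\in\mathbb R^r$ form a *flat*. Put
$$
\Phi_F(\zeta)=\Phi\bigl(FD(e^\zeta)F^\top\bigr).
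$$
A penalty is g-convex, in $\Omega$ or equivalently in $\Sigma$, if and only if every $\Phi_F$ is convex [8, Lemma 3.6 and Remark 3.9]. Our penalties are defined in all dimensions, and *g-convex* will always mean g-convex in every dimension.

**Definition 2.1 (Hardness).** Fix the loss, $\Phi$ and $\alpha$. The minimization of $f_\alpha$ is *hard* if there are $\delta>0$, an integer $N$ and a finite set $\mathcal X\subset\mathbb Q$ such that a polynomial-time algorithm for the following task would imply P = NP. Given $n\le Nq$ points in $\mathcal X^q$ for which $f_\alpha$ has a minimizer, find a rational positive definite $\Sigma$ with
$$
f_\alpha(\Sigma)\le\min f_\alpha+\delta q .
$$

Thus hardness cannot be caused by large numbers, high precision or the absence of a minimizer.

Besides Fischer's determinant inequality, we use three published results.

**Fact A** (Alimonti and Kann [1]). There is an $\eta_0>0$ such that it is NP-hard to find, in a cubic graph, a cut whose size is at least $1-\eta_0$ times the maximum.

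**Fact B** (Schoenberg [14], Rudin [13]). Let $g:\mathbb R\to\mathbb R$ be continuous. Suppose that $(g(A_{ij}))_{i,j}$ is positive semidefinite for every real positive semidefinite $A$ of any order. Then $g$ is an everywhere convergent power series with non-negative coefficients.

**Fact C** (Schrijver [15]; see also [4]). A submodular function on a product of finite chains can be minimized with a number of evaluations and arithmetic operations which is polynomial in the total length of the chains.

## 3 Convex and Submodular Penalties

### 3.1 Block-additive penalties

**Definition 3.1.** A continuous function $\Phi\ge0$ on the positive definite matrices of all orders is a *block-additive penalty* if it has the following two properties.

**(P1)** $\Phi\begin{pmatrix}A&C\\C^\top&B\end{pmatrix}\ge\Phi(A)+\Phi(B)$, with equality if $C=0$.

**(P2)** $\Phi(t\Omega)$ is non-decreasing in $t>0$.

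It is *scale-invariant* if $\Phi(t\Omega)$ never depends on $t$.

**Example 3.2 (Entrywise penalties).** Let $\varphi:\mathbb R\to[0,\infty)$ and $\varphi_0:[0,\infty)\to[0,\infty)$ be continuous, vanish at $0$, and be non-decreasing as the argument moves away from $0$. We call
$$
\Phi(\Omega)=\sum_i\varphi_0(\Omega_{ii})+\sum_{i\ne j}\varphi(\Omega_{ij})
$$
an *entrywise penalty*. It is block-additive. The lasso, ridge, bridge, elastic net, SCAD and MCP penalties have this form, with or without the diagonal.

**Example 3.3 (Partial correlations).** The penalty $\sum_{i\ne j}|\Omega_{ij}|/\sqrt{\Omega_{ii}\Omega_{jj}}$ is block-additive and scale-invariant. For $q=2$ it is bounded and not constant, so it is not g-convex.

### 3.2 Geodesic submodularity

**Definition 3.4.** A penalty is *g-submodular* if every $\Phi_F$ is submodular, that is,
$$
\Phi_F(\zeta+he_k+h'e_l)+\Phi_F(\zeta)\le\Phi_F(\zeta+he_k)+\Phi_F(\zeta+h'e_l)
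$$
for all $\zeta$, all $k\ne l$ and all $h,h'>0$.

**Lemma 3.5 (Scale invariance).** A continuous, scale-invariant and g-submodular penalty is g-convex.

**Theorem 3.6 (Entrywise penalties).** Let $\Phi$ be an entrywise penalty.

**(a)** $\Phi$ is g-submodular if and only if $\varphi\equiv0$ and $\varphi_0$ is concave.

**(b)** If $\Phi$ is g-convex, then
$$
\varphi(t)=\sum_{k\ge1}c_kt^k\quad\text{for all }t\in\mathbb R,\quad\text{with all }c_k\ge0, \tag{1}
$$
and
$$
\varphi_0(s+t)+\varphi(s-t)\ge\varphi_0(s)+\varphi(s)\quad\text{for }s,t\ge0. \tag{2}
$$

**(c)** If (1) holds and $(\varphi_0-\varphi)(e^x)$ is convex in $x$, then $\Phi$ is g-convex.

In particular, when $\varphi_0=\varphi$ on $[0,\infty)$, g-convexity is equivalent to (1).

## 4 Hardness of Regularized $M$-estimation

### 4.1 Main results

**Theorem 4.1.** Let $\Phi$ be a block-additive penalty which is neither g-convex nor g-submodular. Consider the $t_\nu$ loss with any fixed $\nu>0$.

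**(a)** There is an $\alpha_0>0$ such that the minimization of $f_\alpha$ is hard for every fixed $\alpha\in(0,\alpha_0]$.

**(b)** If $\Phi$ is homogeneous of some degree $p>0$, the minimization is hard for every fixed $\alpha>0$.

**(c)** If $\Phi$ is scale-invariant, part (a) also holds for Tyler's loss.

**Corollary 4.2 (Entrywise penalties).** For the $t_\nu$ loss, an entrywise penalty leads to a hard problem for all sufficiently small $\alpha$, unless it is g-convex, or $\varphi\equiv0$ and $\varphi_0$ is concave. In particular, hardness holds whenever $\varphi$ violates (1), and whenever $\varphi\not\equiv0$ and $\varphi_0\equiv0$.

This combines Theorems 3.6 and 4.1. For the last case, note that (2) with $t=s$ would give $\varphi=0$ on $[0,\infty)$, and then $\varphi\equiv0$ by (1).

**Corollary 4.3 (Power penalties).** For $p>0$ and $\beta\ge0$ let
$$
\Phi(\Omega)=\beta\sum_i\Omega_{ii}^p+\sum_{i\ne j}|\Omega_{ij}|^p. \tag{3}
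$$
If $p$ is an even integer and $\beta\ge1$, then $\Phi$ is g-convex. In all other cases, the minimization of $f_\alpha$ with the $t_\nu$ loss is hard for every fixed $\nu>0$ and $\alpha>0$.

Indeed, (1) holds only for even $p$. Differentiating (2) at $t=0$ gives $\beta\ge1$, and Theorem 3.6(c) gives the converse.

The case $p=1$ is the robust graphical lasso. The case $p=2$ shows how abrupt the transition is. The squared Frobenius norm is g-convex, but any fixed reduction of the weight on its diagonal makes the problem hard. With the Gaussian loss, all penalties (3) with $p\ge1$ give ordinary convex programs.

**Corollary 4.4 (Scale-invariant penalties).** A scale-invariant, block-additive penalty which is not g-convex leads to a hard problem for all sufficiently small $\alpha$, both for the $t_\nu$ loss and for Tyler's loss.

This follows from Lemma 3.5 and Theorem 4.1, and it applies to Example 3.3.

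**Remark 4.5 (Scope).** These are worst-case results. They make no claim about random samples from an elliptical distribution.

The restriction on $\alpha$ in part (a) has a reason. Take $\varphi(t)=\varphi_0(t)=t^2+(|t|-1)^+$, which violates (1). With the $t_\nu$ loss and the penalty $\sum_{i,j}\Omega_{ij}^2$, the estimating equation shows that $\Omega^{-1}-2\alpha\Omega$ is positive semidefinite at the minimizer. For $\alpha\ge1/2$, all entries of that minimizer therefore lie in $[-1,1]$. Hence the two penalties have the same minimizer, and it solves a g-convex problem.

### 4.2 Three building blocks

Tyler's loss for $q$ linearly independent points is minimal on an entire flat. We use such points, placed far from the origin, to hold $\Omega$ near a flat of block diagonal matrices. On this flat the penalty is a sum of functions $\Phi_F$ which we are free to choose. A small proportion of further points supplies linear terms and convex terms built from
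$$
\lambda(t)=\log\cosh(t/2).
$$
The function $\lambda$ is even and strictly convex, with $|\lambda'|<1/2$ and $\lambda(t)\ge|t|/2-\log2$.

In the next three lemmas $\Phi$ is block-additive. Non-convexity yields a variable with two states. Non-submodularity yields an interaction which favors opposite states, and a third device fixes the overall scale. Deriving a maximum cut problem from a non-submodular interaction is a standard step in valued constraint satisfaction [7]. The work here lies in producing the two states and the interaction from the data alone.

**Lemma 4.6 (Switch).** If $\Phi$ is not g-convex, there are a nonsingular $F$, a number $H>0$ and a finite sum
$$
W(\zeta)=w_0+\sum_k\gamma_k\zeta_k+\sum_{k,j}w_{kj}\lambda(\zeta_k-c_{kj}),\qquad w_{kj}>0,
$$
with the following properties. The function $W(\zeta)-\|\zeta\|_1/2$ is bounded below. The function $\Phi_F+W$ has minimum $0$, and the first coordinates of its minimizers form the set $\{-H,H\}$.

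**Lemma 4.7 (Coupler).** If $\Phi$ is not g-submodular and $H>0$, there are a nonsingular $F$, a number $\Delta>0$ and a function
$$
U(\zeta,t,t')=u_0+u_1t+u_2t'+w_1\lambda(\zeta_1-t)+w_2\lambda(\zeta_2-t')+w_3\sum_k\lambda(\zeta_k)
$$
with $w_1,w_2,w_3>0$ such that
$$
\min_\zeta\bigl\{\Phi_F(\zeta)+U(\zeta,\sigma H,\sigma'H)\bigr\}=\Delta\sigma\sigma'\quad\text{for }\sigma,\sigma'\in\{-1,1\}.
$$

**Lemma 4.8 (Anchor).** If $\Phi$ is not scale-invariant, there are a nonsingular $F$, a weight $w>0$ and real numbers $c,a_0$ such that
$$
A(s)=\Phi(e^sFF^\top)+w\log(1+e^{c-s})-a_0
$$
vanishes at $0$, is positive elsewhere, and satisfies $\inf_{|s|\ge1}A(s)>0$.

## 5 Algorithms

Throughout this section we use the $t_\nu$ loss, fix $\nu$, $\alpha$ and the penalty, and count operations in exact arithmetic. Let $X=1+\max_i\|x_i\|^2$ and $0<\delta\le1$.

The first result complements Corollary 4.3. Its proof is the usual analysis of geodesic gradient descent; compare [19].

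**Proposition 5.1 (Even powers).** Let $\Phi$ be given by (3), with $p$ even and $\beta\ge1$. Geodesic gradient descent from $I_q$, with a suitable constant step size, reaches $f_\alpha\le\min f_\alpha+\delta$ in a number of steps which is polynomial in $q$, $\log X$ and $1/\delta$.

The second result concerns the submodular exception. It covers, for instance, $\varphi_0(t)=t+\min(t,1)$, which is not g-convex even for $q=1$.

**Proposition 5.2 (Concave diagonal penalties).** Let $\Phi$ be an entrywise penalty with $\varphi\equiv0$. Let $\varphi_0$ be concave, strictly increasing and piecewise linear with finitely many pieces. Then a matrix with $f_\alpha\le\min f_\alpha+\delta$ can be found with a number of arithmetic operations and evaluations of $\exp$ and $\log$ which is polynomial in $n$, $q$, $\log X$ and $1/\delta$.

The algorithm uses the majorization behind the reweighting methods of [9, 18]. It then optimizes all weights globally by submodular minimization, in the spirit of [4]. We do not claim an efficient algorithm for every g-convex or g-submodular penalty.

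## 6 Proofs

The letters $C$ and $\kappa$ denote positive constants which may change from line to line.

### 6.1 Proofs for Section 3

**Proof of Lemma 3.5.** The function $\Phi_F$ is submodular and invariant under shifts along $(1,\ldots,1)^\top$. Convolution with a smooth, compactly supported density preserves both properties. The Hessian of the smoothed function has non-positive off-diagonal entries and zero row sums, so it is positive semidefinite. Hence $\Phi_F$ is a limit of convex functions. ∎

**Proof of Theorem 3.6.** An entrywise penalty extends continuously to positive semidefinite matrices. It is unchanged when zero rows and columns are appended. Write $\mathbf 1$ for a vector of ones.

*(a)* If $\varphi\equiv0$ and $\varphi_0$ is concave, then $\Phi_F(\zeta)=\sum_i\varphi_0(\sum_kF_{ik}^2e^{\zeta_k})$ is submodular.

Conversely, let $\Phi$ be g-submodular, let $A$ be positive semidefinite and let $u$ be a vector. Append two zero rows to $[u,u,A^{1/2}]$, and approximate this square matrix by nonsingular matrices $F$. Apply Definition 3.4 in the first two coordinates, with lower values tending to $-\infty$, upper values $0$, and the other coordinates $0$. In the limit,
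$$
\Phi(A+2uu^\top)+\Phi(A)\le2\Phi(A+uu^\top).
$$
Thus $\Phi(A+tuu^\top)$ is always concave in $t\ge0$. In dimension one this says that $\varphi_0$ is concave.

Now take dimension $2r$ and $A=s\mathbf 1\mathbf 1^\top$ with $s\ge0$, divide by $2r^2$, and let $r\to\infty$. The choice $u=\mathbf 1$ shows that $\varphi$ is concave on $[0,\infty)$. A vector $u$ with $r$ entries $1$ and $r$ entries $-1$ shows that $\varphi(s+t)+\varphi(s-t)$ is concave in $t\ge0$. Its second difference at $t=s$ gives
$$
\bigl[\varphi(2s+h)+\varphi(2s-h)-2\varphi(2s)\bigr]+\varphi(h)+\varphi(-h)\le0,\qquad 0<h\le s.
$$
The bracket tends to $0$ as $s\to\infty$, because the increments of a concave, non-decreasing function converge. Hence $\varphi(h)=\varphi(-h)=0$.

*(b)* Let $\Omega$ be positive definite and $u\ne0$. Choose $F$ with $FF^\top=\Omega$ whose first column is a multiple of $u$. The function $\Phi_F(xe_1)$ is convex in $x$ and bounded as $x\to-\infty$, so it is non-decreasing. Therefore
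$$
\Phi(\Omega+uu^\top)\ge\Phi(\Omega), \tag{4}
$$
and this extends to positive semidefinite $\Omega$. Taking $\Omega=s\mathbf 1\mathbf 1^\top$ and $u=\sqrt t\,(1,-1)^\top$ in dimension two gives (2).

For $\mathbf 1\in\mathbb R^r$ we have $r^{-2}\Phi(A\otimes\mathbf 1\mathbf 1^\top)\to\sum_{i,j}\varphi(A_{ij})$ as $r\to\infty$. So this limit, as a function of $A$, also satisfies (4). Let
$$
\varphi_\epsilon(t)=\int\varphi(t+c)\,k_\epsilon(c)\,dc,
$$
where $k_\epsilon$ is a smooth density supported in $[0,\epsilon]$. Since $A+c\mathbf 1\mathbf 1^\top$ is positive semidefinite along with $A$, the function $\sum_{i,j}\varphi_\epsilon(A_{ij})$ satisfies (4) too. Differentiation in the direction $uu^\top$ gives $\sum_{i,j}\varphi_\epsilon'(A_{ij})u_iu_j\ge0$.

By Fact B, $\varphi_\epsilon(t)-\varphi_\epsilon(0)=\sum_{k\ge1}c_k(\epsilon)t^k$ with $c_k(\epsilon)\ge0$. For $\epsilon\le1$ and every $b>0$ we have $c_k(\epsilon)\le\varphi(b+1)b^{-k}$. So the coefficients converge along a sequence $\epsilon\to0$, and dominated convergence gives (1).

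*(c)* For $\Omega=FD(e^\zeta)F^\top$,
$$
\sum_{i,j}\Omega_{ij}^k=\sum_{l_1,\ldots,l_k}\Bigl(\sum_iF_{il_1}\cdots F_{il_k}\Bigr)^2\exp(\zeta_{l_1}+\cdots+\zeta_{l_k}), \tag{5}
$$
which is convex in $\zeta$. The function $(\varphi_0-\varphi)(e^x)$ is convex and tends to $0$ as $x\to-\infty$, so it is non-decreasing. Since $\log\Omega_{ii}$ is convex in $\zeta$, so is $(\varphi_0-\varphi)(\Omega_{ii})$. Summing these terms proves the claim. ∎

### 6.2 Proofs for Section 4.2

The following form of the penalty method will be used repeatedly.

**Lemma 6.1.** Let $g$ and $h\ge0$ be continuous functions on a metric space, with $g>c$ on $\{h=0\}$. Suppose that $\{g+M_0h\le c\}$ is compact for some $M_0$. Then $g+Mh>c$ everywhere for all sufficiently large $M$.

**Proof.** The compact sets $\{g+Mh\le c\}$, $M\ge M_0$, decrease and have empty intersection. ∎

**Proof of Lemma 4.6.** We first produce two minimizers. This step adapts the classical argument that uniqueness under all linear perturbations forces convexity; compare [2].

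Choose $F$ such that $\Phi_F$ is not convex. There are points $\zeta',\zeta''$ with midpoint $\zeta^o$, and a $\theta\in(0,1)$, such that
$$
2\Phi_F(\zeta^o)>\Phi_F(\zeta')+\Phi_F(\zeta'')+\theta\|\zeta'\|^2+\theta\|\zeta''\|^2 .
$$
For an integer $J\ge1$ put
$$
W_J(\zeta)=\theta\sum_k\sum_{|j|\le J}\bigl(\lambda(\zeta_k-j)-\lambda(j)\bigr).
$$
This function is even and convex. Since $\lambda''$ is unimodal, $\sum_j\lambda''(t-j)\le\sup\lambda''+\int\lambda''=5/4$. Hence $0\le W_J(\zeta)\le\theta\|\zeta\|^2$.

Let $h=\Phi_F+W_J$, and let $\bar h$ be its greatest convex minorant. Then $\bar h(\zeta^o)<h(\zeta^o)$. As $0\le\bar h\le\Phi_F+\theta\|\cdot\|^2$, the subgradients of $\bar h$ at $\zeta^o$ are bounded uniformly in $J$. We may therefore fix $J$ and such a subgradient $\gamma$ with $\theta J\ge\|\gamma\|_\infty+1$. Then
$$
W_J(\zeta)-\gamma^\top\zeta\ge\|\zeta\|_1-C.
$$
The function $g(\zeta)=h(\zeta)-\gamma^\top\zeta$ attains its minimum. Its greatest convex minorant $\bar g$ satisfies $\bar g(\zeta^o)=\min g<g(\zeta^o)$.

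Suppose that $g$ had only one minimizer $\zeta^*$, and put $d=\|\zeta^o-\zeta^*\|>0$. Continuity and linear growth would give a $\kappa>0$ with
$$
g(\zeta)\ge\min g+\kappa\bigl(\|\zeta-\zeta^*\|-d/2\bigr)\quad\text{for all }\zeta.
$$
The right side is convex, so $\bar g(\zeta^o)>\min g$, a contradiction. After permuting the columns of $F$, we thus have two minimizers with first coordinates $t'<t''$.

Next we arrange that exactly two first coordinates occur. For $0<b<\theta/2$ and $|x|\le1/2$ consider
$$
g_{b,x}(\zeta)=g(\zeta)+b\bigl(x\zeta_1-\lambda(\zeta_1)\bigr).
$$
The function $g_{b,x}-\Phi_F$ has the form and growth required of $W$. The added term is strictly concave in $\zeta_1$, so no minimizer of $g_{b,x}$ has $\zeta_1\in(t',t'')$.

For $x=1/2$ the added term is strictly increasing, and all minimizers have $\zeta_1\le t'$. For $x=-1/2$ they all have $\zeta_1\ge t''$. The set of $x$ admitting a minimizer of the first kind is closed, and so is the set for the second kind. These two nonempty sets cover $[-1/2,1/2]$, so they share a point $x(b)$.

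Let $\mathcal C_b\subset\mathbb R^2$ be the convex hull of the points $(\zeta_1,\lambda(\zeta_1))$, where $\zeta$ minimizes $g_{b,x(b)}$. Put $\vartheta_b=(bx(b),-b)^\top$. Adding two optimality inequalities gives
$$
(\vartheta_b-\vartheta_{b'})^\top(v-v')\le0\quad\text{for }v\in\mathcal C_b,\ v'\in\mathcal C_{b'}.
$$
So the sets $\mathcal C_b$ have pairwise disjoint interiors, and only countably many have an interior point. Choose $b$ for which $\mathcal C_b$ has none. By strict convexity of $\lambda$, exactly two first coordinates occur.

Finally, rescale the first column of $F$ and shift $\zeta_1$ accordingly, so that these two values are $\pm H$. Then subtract the minimum. ∎

**Proof of Lemma 4.7.** Some $\Phi_F$ has a positive mixed difference over a rectangle in two coordinates, say the first two. Mixed differences add under subdivision, so we may assume that the half side lengths $h_1,h_2$ are less than $H$. After rescaling the columns of $F$, the corners are $\zeta^{\sigma\sigma'}=(\sigma h_1,\sigma'h_2,0,\ldots,0)^\top$, and
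$$
\sum_{\sigma,\sigma'}\sigma\sigma'\,\Phi_F(\zeta^{\sigma\sigma'})>0 .
$$
With $\theta_i=\lambda'(h_i)/\lambda'(H-h_i)>0$, define
$$
V(\zeta,t,t')=\sum_k\lambda(\zeta_k)+\theta_1\lambda(\zeta_1-t)+\theta_2\lambda(\zeta_2-t').
$$
The function $V(\cdot,\sigma H,\sigma'H)$ is strictly convex and coercive, and its gradient vanishes at $\zeta^{\sigma\sigma'}$. Its minimum $V_0$ does not depend on the signs. By Lemma 6.1,
$$
j_M(\sigma,\sigma'):=\min_\zeta\bigl\{\Phi_F(\zeta)+M\bigl(V(\zeta,\sigma H,\sigma'H)-V_0\bigr)\bigr\}\longrightarrow\Phi_F(\zeta^{\sigma\sigma'})
$$
as $M\to\infty$. Write $j_M(\sigma,\sigma')=a+a'\sigma+a''\sigma'+\Delta\sigma\sigma'$. For large $M$ we have $\Delta>0$, and we take
$$
U=M(V-V_0)-a-a't/H-a''t'/H.\qquad∎
$$

**Proof of Lemma 4.8.** Choose $\Omega$ such that the non-decreasing function $a(s)=\Phi(e^s\Omega)$ is not constant, and choose $s_1$ with $a(s_1)<a(\infty)$. Put $\ell(s)=\log(1+e^{-s})$.

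For all small $w>0$, the limits of $a+w\ell$ at $\pm\infty$ exceed its value at $s_1$, so it attains its minimum. This minimum is a concave function of $w$, and $\ell(s)$ is a supergradient for each minimizer $s$. Choose $w$ at which the minimum is differentiable. Since $\ell$ is injective, the minimizer $s_0$ is then unique. Take $FF^\top=e^{s_0}\Omega$ and $c=-s_0$, and let $a_0$ be the minimum. ∎

### 6.3 Proof of Theorem 4.1

Fix a switch, a coupler for the same $H$, and an anchor. If $\Phi$ is scale-invariant, use instead the trivial anchor with the $1\times1$ matrix $F=1$, with $w=0$ and $a_0=\Phi(1)$. Put $\eta=\eta_0\Delta/5$, where $\eta_0$ comes from Fact A.

For a positive definite matrix $K$, let $z_k=\log K_{kk}$ and $R_{kl}=K_{kl}/\sqrt{K_{kk}K_{ll}}$. Put
$$
T(K)=-\log\det R=\sum_kz_k-\log\det K,\qquad \operatorname{osc}(z)=\max_kz_k-\min_kz_k .
$$
We have $T(K)\ge0$, with equality exactly for diagonal $K$.

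**The energy of a graph.** Consider a connected cubic graph with $m$ edges, oriented arbitrarily. Give each vertex $M_1$ switch blocks and $M_2$ anchor blocks of indices, and give each edge one coupler block. Each block $B$ carries the matrix $F_B$ of its type. Number the indices block by block. Their total number $q$ is a fixed multiple of $m$. From now on, $F$ denotes the block diagonal matrix formed by the $F_B$.

For a vertex $v$, let $o(v)$ be the first index of its first anchor block, and $i(v)$ the first index of its first switch block. For $K$ of order $q$ put
$$
s_v=z_{o(v)},\qquad t_v=z_{i(v)}-s_v,\qquad \sigma_v=\begin{cases}1&\text{if }t_v\ge0,\\-1&\text{if }t_v<0.\end{cases}
$$
The energy $E(K)$ is the sum of the following terms.

1. Each block contributes the *block term* $\Phi(F_BK_BF_B^\top)$, where $K_B$ is the principal submatrix on $B$.
2. Each switch block $B$ at $v$ contributes $W\bigl((z_k-s_v)_{k\in B}\bigr)$.
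3. Each anchor block at $v$ contributes the *wall* $w\log(1+e^{c-s_v})$ and the constant $-a_0$.
4. The coupler block $B=\{k_1,k_2,\ldots\}$ of an edge $(u,v)$ contributes
$$
u_0+u_1t_u+u_2t_v+w_1\lambda(z_{k_1}-z_{i(u)})+w_2\lambda(z_{k_2}-z_{i(v)})+w_3\sum_{k\in B}\lambda(z_k-s_u).
$$
5. There are *ties* $M_3\lambda(z_k-z_l)$. At each vertex $v$, they join $o(v)$ to all other anchor indices, and each index of the first switch block to its copies. For each edge $(u,v)$, one tie joins $o(u)$ to $o(v)$.

Every occurrence of $\lambda$ has the form $\lambda(z_k-z_l-c)$ with $k\ne l$ and a positive weight. For non-diagonal $K$ it is to be read as the *link*
$$
\log\Bigl(\cosh\frac{z_k-z_l-c}2+R_{kl}\Bigr)\ \ge\ \lambda(z_k-z_l-c)-\log2-T(K). \tag{6}
$$
The inequality follows from $1-|R_{kl}|\ge(1-R_{kl}^2)/2\ge(\det R)/2$. All linear terms are multiples of differences $z_k-z_l$, and we call them *tilts*.

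For an edge $e=(u,v)$, let $K_e$ be the principal submatrix on the indices belonging to $u$, $v$ and $e$. Assign to $e$ its own terms and one third of the terms of $u$ and of $v$. Then
$$
E(K)=\sum_eE_{\rm loc}(K_e),
$$
where the function $E_{\rm loc}$ does not depend on the graph. Let $E^o_{\rm loc}$ be the sum of its links and tilts.

To each choice of signs $(\sigma_v)_v$ we attach a diagonal *test matrix*. Set $z=0$ on the anchor blocks. On each switch block at $v$, use a fixed minimizer from Lemma 4.6 with first coordinate $\sigma_vH$. On each coupler block, use a fixed minimizer from Lemma 4.7. All ties then vanish, and $E_{\rm loc}(K_e)=\Delta\sigma_u\sigma_v$.

**Lemma 6.2 (Local estimate).** There are positive integers $M_1,\ldots,M_4$ such that, for all positive definite $K$ of the order of $K_e$,
$$
E_{\rm loc}(K)+M_4T(K)\ge\Delta\sigma_u\sigma_v-2\eta, \tag{7}
$$
$$
E^o_{\rm loc}(K)+M_4T(K)\ge\kappa\operatorname{osc}(z)+T(K)-C. \tag{8}
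$$
Both inequalities persist under sufficiently small changes of the matrices $F_B$, the coefficients of the tilts, and the weights and shifts $c$ of the links and walls.

**Proof.** Let $\chi=\max\{-1,\min(1,1+2t_ut_v/H^2)\}$. This bounded continuous function is at least $\sigma_u\sigma_v$, with equality when $|t_u|=|t_v|=H$. Put $G=E_{\rm loc}-\Delta\chi$. We enlarge the domain in four steps, each time using Lemma 6.1 with the level $-\eta$.

*Step 1.* Let $K$ be diagonal, with all ties zero and $s_u=s_v=0$. The free variables are the switch vectors $\zeta^u,\zeta^v$ and the coupler vector $\zeta^e$.

Here $G=g+M_1h$. The function $h\ge0$ is one third of the sum of the switch function of Lemma 4.6 at $\zeta^u$ and at $\zeta^v$. The function $g$ is the coupler function of Lemma 4.7 minus $\Delta\chi$. By these two lemmas, $g\ge0$ on $\{h=0\}$. For large $M_1$, the growth of $W$ and the form of $U$ give
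$$
E^o_{\rm loc}\ge\kappa\bigl(\|\zeta^u\|_1+\|\zeta^v\|_1+\|\zeta^e\|_1\bigr)-C. \tag{9}
$$
Since block terms are non-negative, sublevel sets are compact. Fix $M_1$ such that (9) holds and $G>-\eta$.

*Step 2.* Now let $s=s_u=s_v$ vary, and measure the three vectors relative to $s$. Bound (9) is unaffected, because links and tilts are scale-invariant. The anchors contribute $\frac23M_2A(s)$, and the rest of $G$ is bounded below. For large $M_2$, the set $\{G\le-\eta\}$ therefore lies in $\{|s|\le1\}$ and is compact. Fix $M_2$ such that $G>-\eta$. For scale-invariant $\Phi$ nothing depends on $s$, and we take $M_2=1$.

Before continuing, we restrict the scale. Choose $s_*$ such that the walls in $E_{\rm loc}$ sum to less than $\eta$ whenever $s_u,s_v\ge s_*$. Let
$$
\mathcal K=\{K:\min(s_u,s_v)\le s_*\}.
$$
For scale-invariant $\Phi$ take $\mathcal K=\{K:s_u=0\}$ instead. In both cases, a closed subset of $\mathcal K$ is compact if $\operatorname{osc}(z)$, $T(K)$ and the walls are bounded on it.

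*Step 3.* Let $K\in\mathcal K$ be diagonal, and write the sum of the ties as $M_3h(z)$. The distance from $z$ to the linear space $\{h=0\}$ is at most $C(h(z)+1)$. The other links and the tilts are Lipschitz functions of $z$. For large $M_3$, (9) thus yields
$$
E^o_{\rm loc}\ge\kappa\operatorname{osc}(z)-C\quad\text{for all diagonal }K. \tag{10}
$$
So sublevel sets of $G$ are compact. Fix $M_3$ such that (10) holds and $G>-\eta$ on the diagonal matrices in $\mathcal K$.

*Step 4.* If $M_4$ exceeds the total weight of the links by at least $2$, then (6) and (10) give (8). Hence $G+M_4T$ has compact sublevel sets in $\mathcal K$. Increasing $M_4$, we obtain
$$
G+M_4T>-\eta\quad\text{on }\mathcal K. \tag{11}
$$

*Stability.* On diagonal matrices, a small change of the parameters alters $E^o_{\rm loc}$ by at most a small multiple of $\operatorname{osc}(z)+1$. So (10) and (8) hold uniformly for nearby parameters. Block terms remain non-negative, and hence (11) holds automatically outside a fixed compact subset of $\mathcal K$. On that subset it persists by continuity. The strict inequality defining $s_*$ persists as well.

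*Removing the restriction.* If $K\notin\mathcal K$, multiply it by a factor less than one so that $\min(s_u,s_v)=s_*$. Links, tilts, $T$ and $\chi$ are unchanged. Block terms do not increase, by (P2), and the walls increase by less than $\eta$. Hence $G+M_4T>-2\eta$ at the original $K$, which gives (7). For scale-invariant $\Phi$, rescaling into $\mathcal K$ changes nothing. ∎

Using this stability, we make the following numbers rational:

- the entries of the $F_B$;
- all weights and all coefficients of tilts;
- $e^{c/2}$ for each link, and $(\nu e^{-c})^{1/2}$ for each wall.

The test matrices are left unchanged. We keep the changes so small that
$$
E_{\rm loc}(K_e)\le\Delta\sigma_u\sigma_v+\eta\quad\text{for all test matrices}. \tag{12}
$$
These finitely many rational numbers do not depend on the graph. They are built into the reduction, which never evaluates $\Phi$.

**The sample.** Up to additive constants, a link equals
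$$
\log(y^\top Ky)-\tfrac12z_k-\tfrac12z_l\quad\text{with } y=e_k+e^{c/2}e_l,
$$
and a wall of weight one equals
$$
\log(\nu+y^\top Ky)-z_k\quad\text{with } y=(\nu e^{-c})^{1/2}e_k .
$$
Moreover $z_k=\log(e_k^\top Ke_k)$. In each link, wall and tilt, the coefficients of these logarithms sum to zero.

Each index occurs in a bounded number of terms. Hence there is an $\alpha_0\in(0,1/(10M_4)]$, independent of the graph, such that for every rational $\epsilon\in(0,\alpha_0]$,
$$
T(K)+\epsilon E(K)=\sum_j\mu_j\log(\nu_j+y_j^\top Ky_j)-\log\det K+\epsilon\sum_B\Phi(F_BK_BF_B^\top)+\text{const}.
$$
Here $\nu_j\in\{0,\nu\}$, the vectors $y_j\ne0$ are rational, and the $\mu_j$ are positive rationals with $\sum_j\mu_j=q$.

Fix $\alpha\le\alpha_0$, a rational $\epsilon\in(0,\alpha]$ and a positive integer $\Lambda$. The last two are specified below. Let $N$ be a common denominator of the $\mu_j$, chosen independently of the graph. The sample consists of $N\mu_j$ copies of
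$$
F^{-\top}y_j\ \text{ if }\nu_j=\nu,\qquad \Lambda F^{-\top}y_j\ \text{ if }\nu_j=0 .
$$
Thus $n=Nq$, and the entries lie in a fixed finite set.

Substituting $\Sigma^{-1}=FKF^\top$ gives
$$
f_\alpha(\Sigma)=c_0+T(K)+\epsilon E(K)+r_1+r_2+r_3, \tag{13}
$$
where $c_0$ does not depend on $K$, and
$$
\begin{aligned}
r_1&=\alpha\Phi(FKF^\top)-\epsilon\sum_B\Phi(F_BK_BF_B^\top),\\
r_2&=\sum_{j:\,\nu_j=0}\mu_j\log\Bigl(1+\frac{\nu}{\Lambda^2y_j^\top Ky_j}\Bigr),\\
r_3&=\frac\nu n\sum_i\log\bigl(1+x_i^\top\Sigma^{-1}x_i/\nu\bigr).
\end{aligned}
$$
In part (c) there are no walls, and (13) holds for Tyler's loss with $r_2=r_3=0$. All three remainders are non-negative, $r_1$ by (P1).

Test matrices are diagonal, with entries from a fixed finite set. For them,
$$
r_1\le C(\alpha-\epsilon)m,\qquad r_2\le Cm/\Lambda^2,\qquad r_3\le\nu\log(1+C\Lambda^2).
$$
Choose $\epsilon$ close to $\alpha$, then $\Lambda$ large, and then $m_0$ large. We obtain $r_1+r_2+r_3\le\epsilon\eta m$ for all test matrices whenever $m\ge m_0$.

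**Existence of a minimizer.** The edges of a cubic graph can be split greedily into five matchings. Within a matching, the index sets of the $K_e$ are disjoint, so Fischer's inequality bounds the sum of the $T(K_e)$ by $T(K)$. Since $\epsilon M_4\le1/10$,
$$
\tfrac12T(K)\ge\epsilon M_4\sum_eT(K_e). \tag{14}
$$
By (8), (13), (14) and connectedness of the graph, both $T(K)$ and $\operatorname{osc}(z)$ are bounded on each sublevel set of $f_\alpha$. So $K/K_{11}$ stays in a compact set.

For Tyler's loss in part (c) this suffices, since $f_\alpha$ is scale-invariant. For the $t_\nu$ loss, the term $r_3$ bounds $K_{11}$ from above, and the inequality $f_\alpha(\Sigma)\ge\log\det\Sigma$ bounds it away from zero. Thus a minimizer exists.

**Recovering a cut.** Let $\operatorname{cut}(\sigma)$ be the size of the cut defined by the signs $\sigma$, and let $c^*\ge m/2$ be its maximum. Note that $\sum_{(u,v)}\sigma_u\sigma_v=m-2\operatorname{cut}(\sigma)$.

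The test matrix of a maximum cut, together with (12) and (13), gives
$$
\min f_\alpha\le c_0+\epsilon\bigl(\Delta(m-2c^*)+2\eta m\bigr).
$$
For an arbitrary $\Sigma$, let $\sigma$ be the signs read from $K=F^{-1}\Sigma^{-1}F^{-\top}$. By (7), (13) and (14),
$$
f_\alpha(\Sigma)\ge c_0+\epsilon\bigl(\Delta(m-2\operatorname{cut}(\sigma))-2\eta m\bigr).
$$
Put $\delta=\epsilon\eta m/q$, which does not depend on the graph. If $f_\alpha(\Sigma)\le\min f_\alpha+\delta q$, then
$$
c^*-\operatorname{cut}(\sigma)\le\frac{5\eta m}{2\Delta}=\frac{\eta_0m}2\le\eta_0c^* .
$$
The signs are found in polynomial time by comparing diagonal entries of $K$. For a general cubic graph, treat the components separately, and solve those with fewer than $m_0$ edges exactly. Fact A now proves parts (a) and (c).

For part (b), multiply all data by a positive integer $b$ and replace $\Sigma$ with $b^2\Sigma$. Up to an additive constant, this turns $f_\alpha$ for the new sample into $f_{\alpha b^{-2p}}$ for the old one. Choose $b$ with $\alpha b^{-2p}\le\alpha_0$ and apply part (a). ∎

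### 6.4 Proofs for Section 5

We regard the objective as a function $f$ of $\Omega$, and put $\mathcal L=\{f\le f(I_q)\}$. In both propositions, $\Phi(\Omega)\ge\kappa\operatorname{tr}\Omega-q$ and $f(I_q)\le Cq(1+\log X)$. For each $b>0$, the function $bt-\log t$ is at least a positive multiple of $t+|\log t|$, minus a constant. Applying this to the eigenvalues of $\Omega$ gives
$$
\operatorname{tr}\Omega,\quad\|\log\Omega\|_{\rm F},\quad\alpha\Phi(\Omega)\ \le\ \Gamma:=Cq(1+\log X)\qquad\text{on }\mathcal L .
$$
In particular, $f$ has a minimizer, and $\mathcal L$ has geodesic diameter at most $2\Gamma$.

**Proof of Proposition 5.1.** Consider a geodesic of unit speed which starts in $\mathcal L$. Along it, $1+x_i^\top\Omega x_i/\nu$ is a non-negative combination of functions $e^{ct}$ with $|c|\le1$. The first two derivatives of its logarithm are therefore bounded by $1$. By (5), $\Phi$ is such a combination with $|c|\le p$. The log-determinant is linear, with slope at most $\sqrt q$ in absolute value.

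So for $|t|\le1$, the first two derivatives of $f$ are bounded by $L=\nu+2q+p^2e^p\Gamma$. Let $G$ be the geodesic gradient at a point of $\mathcal L$. The step $-G/L$ has length at most one and decreases $f$ by at least $\|G\|^2/(2L)$. By g-convexity, $f-\min f\le2\Gamma\|G\|\le2\Gamma L$.

While the error exceeds $\delta$, each step thus gains at least $\delta^2/(8L\Gamma^2)$. Hence at most $\lceil16L^2\Gamma^3/\delta^2\rceil$ steps are needed. ∎

**Proof of Proposition 5.2.** We use
$$
\log(1+s/\nu)=\min_{w>0}\bigl\{w(1+s/\nu)-\log w-1\bigr\}.
$$
On $\mathcal L$ all $x_i^\top\Omega x_i$ are at most $\Gamma X$. With $h=\delta/(\nu+q)$, restrict $w$ to the values $e^{-kh}$ for integers $0\le k\le\lceil h^{-1}\log(1+\Gamma X/\nu)\rceil$. For $s\le\Gamma X$ this raises the minimum by at most $h$. We obtain a function $\tilde f\ge f$ with $\tilde f\le f+\delta$ on $\mathcal L$, so it suffices to minimize $\tilde f$.

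The function $\alpha\varphi_0$ is also a minimum of finitely many affine functions with positive slopes. Let $y_1,\ldots,y_{n+q}$ list the data and the standard basis vectors. Then
$$
\tilde f(\Omega)=\sum_j\min_{w\in\mathcal W_j}\bigl\{w\,y_j^\top\Omega y_j+c_j(w)\bigr\}-\log\det\Omega
$$
for explicit finite sets $\mathcal W_j\subset(0,\infty)$ of polynomial size.

For fixed weights $w=(w_j)_j$, the optimal $\Omega$ is the inverse of $S(w)=\sum_jw_jy_jy_j^\top$. Therefore
$$
\min\tilde f=q+\min_{w\in\prod_j\mathcal W_j}\Bigl\{\log\det S(w)+\sum_jc_j(w_j)\Bigr\}.
$$
The mixed partial derivatives of $\log\det S(w)$ equal $-(y_j^\top S(w)^{-1}y_k)^2\le0$. So the expression in braces is submodular, and Fact C applies. ∎
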